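\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tO}{\tilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}

\title{Subcube Heavy Hitters Need Nearly Quadratic Space\\ Even When the Features Are Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subcube heavy hitter query asks whether a joint value of $k$ out of $d$ coordinates has frequency at least $\gamma$ in a data stream. Sampling answers all such queries with $\tO(kd/\gamma)$ bits. Kveton, Muthukrishnan, Vu and Xian reduced this to $\tO(d/\gamma)$ for Naive Bayes data and asked whether more general models allow a similar saving.

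We show that the saving disappears when the arrows of the Naive Bayes model are reversed. Let the $d$ features be exactly independent, with known marginals, and let one class bit depend on them. For $d^\epsilon\le k\le d/2$ and small $\gamma\ge1/d$, we construct such models for which $p$ passes with $S$ bits of memory require $pS\ge kd^{1-\epsilon}/\gamma$. Each model has an $O(k)$-bit description and is a hidden Markov model with a constant number of states. The bound holds for i.i.d.\ streams of length up to $d^{\Omega(\epsilon^2\log(1/\gamma))}$. This range is best possible up to the constant in the exponent: with $d^{O(\log(1/\gamma))}$ items, two passes and $\tO(d+k/\gamma^2)$ bits suffice.

It follows that agnostic learning of conjunctions to excess error $\gamma$ needs either nearly quadratic memory or $d^{\Omega(\log(1/\gamma))}$ examples, even under a fixed product distribution and with $d^{o(1)}$ passes.
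\end{abstract}

\section{Introduction}

We study how much memory a probabilistic model can save in the search for heavy hitters in high-dimensional streams. Without a model one has to store, in effect, a sample of whole items, and the space can be quadratic in the dimension. Kveton, Muthukrishnan, Vu and Xian~\cite{KMVX} showed that for independent coordinates, and for Naive Bayes data, nearly linear space is enough. One might hope that this reflects a general principle: a stream that follows a succinct model can be summarized in space close to the size of the model. The first open question of~\cite{KMVX} asks which other models permit efficient algorithms. We show that the principle fails already for independent columns together with one dependent bit.

\paragraph{Subcube heavy hitter problems.}
The stream has $m$ items in $\{0,1\}^{d+1}$. The first $d$ coordinates are the \emph{features} and the last is the \emph{class}. A subcube is a set $T$ of coordinates. We call a pair $(T,v)$ with $v\in\{0,1\}^T$ a \emph{cell} of dimension $|T|$, and write $f_T(v)$ for the fraction of items that equal $v$ on $T$. After the stream, ${\rm Query}(T,v)$ must return YES if $f_T(v)\ge\gamma$ and NO if $f_T(v)<\gamma/4$. With probability at least $3/4$, the answers must be right for all $k$-dimensional cells at once.

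An algorithm makes $p$ passes over the same sequence and keeps $S$ bits between items. In our lower bounds, its next state may be any function of the current state, the item, the position, the pass number and a free random string. Its answers depend only on the final state and the random string. We write $\log$ for $\log_2$, and $\tO,\tilde\Omega$ hide powers of $\log(dm)$.

\paragraph{Related works.}
Sampling uses $\tO(kd/\gamma)$ bits~\cite{KMVX}, which Liberty et al.~\cite{LMTU} showed to be nearly optimal for arbitrary data; see also~\cite{CGKPTT}, and~\cite{CDW} for related projection problems. The bound of~\cite{LMTU} encodes about $kd/\gamma$ arbitrary bits in the answers. Such an argument cannot apply to a model with a short description.

The closest results are memory lower bounds for learning. Brown, Bun and Smith~\cite{BBS} proved one-pass bounds of the form $\tilde\Omega(dk\cdot k/m)$ for $k$-term 2-DNFs and related classes. These fall to the size of one item at $m=k^2$. Multi-pass bounds are known for weak correlations~\cite{DS} and for planted structures~\cite{GHPS}. Pensia et al.~\cite{PGVSV} recently obtained one-pass bounds for Gaussian problems that, like ours, decay as a small power of $m$.

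Quadratic bounds for much longer streams are known for parities and other extractor-like classes~\cite{Raz,GRT}, and for parities they extend to multiple passes~\cite{LTWY,PLB}. A cell of frequency $\gamma$ can expose a parity of about $t=\log(1/\gamma)$ fair bits, as in~\cite{KRT}. However, $O(t\log d)$ items determine such a parity, so this route gives only $\tO(d)$.

\paragraph{Our contributions.}
We consider streams whose features are independent and whose class is unconstrained.
\begin{itemize}
\item \emph{Sampling is nearly optimal under this model.} For a small constant $\gamma$ we prove $pS=\tilde\Omega(kd)$ (Corollary~\ref{cor:const}). For $d^{-1}\le\gamma\le2^{-O(1/\epsilon^2)}$ and $d^\epsilon\le k\le d/2$ we prove
\[
pS\ \ge\ kd^{1-\epsilon}/\gamma ,
\]
even on i.i.d.\ streams of length $d^{\Omega(\epsilon^2\log(1/\gamma))}$ (Corollary~\ref{cor:long}). The hard family has only $2^{O(k)}$ members.
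\item \emph{The same is true for hidden Markov models} with $70$ states. A version holds for fully observed Markov chains of constant order (Section~\ref{sec:other}).
\item \emph{Agnostic learning of conjunctions} needs $p(S+\log d)=\Omega(d^{2-\epsilon}/\gamma)$ or $d^{\Omega(\epsilon^2\log(1/\gamma))}$ examples, whatever the form of the hypothesis (Theorem~\ref{thm:agn}). For $\gamma=o(1)$ the number of examples is superpolynomial. To our knowledge, no nearly quadratic bound was known for conjunctions in this range, even for one pass.
\item \emph{The model does help on longer streams.} With $d^{O(\log(1/\gamma))}$ items, $\tO(d+k/\gamma^2)$ bits suffice for every dependence of the class on the features (Theorem~\ref{thm:upper}). Thus the transition occurs at stream length $d^{\Theta(\log(1/\gamma))}$.
\end{itemize}

\paragraph{Background on the tools and their use here.}
In our models the class reveals a noisy parity of a few of the $\Theta(d)$ fair features. The parity is shifted by a mask, which is computed from a set of sparse features. The masks of any $D\approx k$ items are independent. Bounded independence plus noise fools algorithms with much fewer than $D$ bits of memory, by work of Haramaty, Lee and Viola~\cite{HLV} and Forbes and Kelley~\cite{FK}. We want to multiply this bound by $d$, since the algorithm does not know which columns to watch.

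It is not hard to see that the algorithm holds little \emph{information} about a typical parity. But the argument of~\cite{FK} needs small \emph{memory}, and rare runs that hold a lot of information destroy its estimates. Our main new step, Lemma~\ref{lem:trunc}, discards these runs in a way that preserves the structure used in~\cite{FK}. It relies on a score that is a pointwise version of the information measure of Braverman, Garg and Woodruff~\cite{BGW}; see also~\cite{BBS,BGLWWZ}. We also use the entropy proof of Chang's lemma~\cite{IMR} and the unique-neighbor construction of independent hash values~\cite{Siegel}. We include proofs of all of these ingredients in the form we need.

\section{The Masked Parity Problem}\label{sec:mask}

In this section $G=\mathbb F_2^4$ and an item is a vector $u\in G^w$. For $a\subseteq[w]$ let $u(a)$ be the sum of the entries of $u$ indexed by $a$. A random vector over $G$ is \emph{$2D$-wise uniform} if any set of at most $2D$ of its entries is jointly uniform. A random set $B\subseteq[m]$ is \emph{$(\beta,q)$-spread} if $\Pr[J\subseteq B]\le2\beta^{|J|}$ whenever $|J|\le q$. We assume $w,m\ge2$ and put $L=\log(wm)$.

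\begin{tcolorbox}
The \emph{masked parity} problem is to tell the following two streams apart.

\smallskip
\emph{Null:} $u_1,\dots,u_m$ are independent and uniform.

\smallskip
\emph{Planted:} Draw a uniform $t$-subset $a\subseteq[w]$ and, independently, a $(\beta,q)$-spread set $B$. Draw a mask $\sigma\in G^B$ that is $2D$-wise uniform given $a$ and $B$. Then draw the items independently. For $i\in B$, with probability $1/2$ the item $u_i$ is uniform subject to $u_i(a)=\sigma_i$. In all other cases $u_i$ is uniform.
\end{tcolorbox}

The \emph{advantage} of an algorithm is the probability that it says ``null'' on the null stream, minus the same probability on the planted stream. By fixing its random string we may take the algorithm to be deterministic. Until Lemma~\ref{lem:small} we also fix $a$ and $B$, and we write $v=(u_i(a))_{i\in B}$.

\paragraph{Bounded independence plus noise.}
For $F:G^B\to\mathbb R$ and $\tau\in B$, let $\|F\|_{(\tau)}$ be the infimum of $\sum_\omega\|F'_\omega\|_\infty\|F''_\omega\|_\infty$ over all decompositions
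\[
F(v)=\sum_\omega F'_\omega(v_{\le\tau})\,F''_\omega(v_{>\tau}).
\]
The next lemma is the argument of Forbes and Kelley~\cite{FK}. We observe that it works with a separate decomposition for each $\tau$.

\begin{lemma}\label{lem:fk}
$\displaystyle\bigl|\E_{\rm planted}F(v)-\E_{\rm null}F(v)\bigr|\le2^{-D}\sum_{\tau\in B}\|F\|_{(\tau)}$.
\end{lemma}

\begin{proof}
The weight of a character of $G^B$ is the number of coordinates on which it is nontrivial. Let $\cN$ be the operator that replaces each coordinate by a uniform one with probability $1/2$. It multiplies characters of weight $j$ by $2^{-j}$, and $\E_{\rm planted}F=\E_\sigma(\cN F)(\sigma)$.

The trivial character contributes $\E_{\rm null}F$. Characters of weight $1,\dots,D-1$ contribute zero. Group the others by their $D$th nontrivial coordinate $\tau$. On functions of $v_{\le\tau}$, let $Q_\tau$ project onto the characters that have weight exactly $D$ and are nontrivial at $\tau$. The group of $\tau$ contributes
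\[
\sum_\omega\E_\sigma\bigl[(\cN Q_\tau F'_\omega)(\sigma_{\le\tau})\,(\cN F''_\omega)(\sigma_{>\tau})\bigr].
\]
The second factor is bounded by $\|F''_\omega\|_\infty$. Characters of weight $D$ are orthonormal under $\sigma$, so the first factor has second moment at most $4^{-D}\|F'_\omega\|_\infty^2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\paragraph{Runs and scores.}
Let $z_i\in\{0,1\}^{pS}$ list the memory contents after item $i$ in each of the $p$ passes. Then $z_i=\psi_i(z_{i-1},u_i)$ for a fixed map $\psi_i$. We say that the items of an interval \emph{drive} $z$ to $z'$ if these maps, started at $z$, end at $z'$. A pair $(z_0,z_m)$ is \emph{closed} if the first pass starts in the initial state and each later pass starts where the previous one ended. Every stream drives exactly one $z_0$ to a $z_m$ with $(z_0,z_m)$ closed. The resulting path is the \emph{run}.

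For an interval $I$, let $K_I(z,z')$ be the probability that uniform items in $I$ drive $z$ to $z'$. For $i\in I$, let $I_{\ge i}$ and $I_{>i}$ be the corresponding suffixes of $I$. When the denominator is positive, define a distribution on $G^w$ by
\[
\pi_{I,i}(u\mid z,z')=16^{-w}\,\frac{K_{I_{>i}}(\psi_i(z,u),z')}{K_{I_{\ge i}}(z,z')}.
\]
This is the law of a uniform item $i$ given that $I_{\ge i}$ drives $z$ to $z'$. Let $\phi_{I,i}(\cdot\mid z,z')$ be the density of $u(a)$ under this law, relative to the uniform distribution on $G$. The \emph{score} of a path through $I$ that ends at $z'$ is
\[
W_I=\sum_{i\in I\cap B}\ln\phi_{I,i}\bigl(u_i(a)\mid z_{i-1},z'\bigr).
\]
Each term depends only on one item, the state before it, and the state at the end of $I$.

\begin{lemma}\label{lem:score}
Fix $I,z,z',v$ and $h$. Let the items of $I$ be uniform subject to $u_i(a)=v_i$ for all $i\in I\cap B$. The probability that they drive $z$ to $z'$ with $W_I\le h$ is at most $e^hK_I(z,z')$.
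\end{lemma}

\begin{proof}
Assume $K_I(z,z')>0$. Starting from $z$, generate the items one at a time from $\pi_{I,i}(\cdot\mid z_{i-1},z')$. When $i\in B$, condition on $u_i(a)=v_i$, and give up if this event has probability zero.

Consider a string that has the prescribed parities and drives $z$ to $z'$. The ratios of $K$ telescope, and each conditioning multiplies the probability by $16/\phi_{I,i}$. So the string is generated with probability
\[
16^{-w|I|+|I\cap B|}\,e^{-W_I}/K_I(z,z').
\]
Its probability in the statement of the lemma is $16^{-w|I|+|I\cap B|}$. Now sum over the strings with $W_I\le h$.
\end{proof}

Let $\cI$ be the family of intervals in a balanced binary tree with leaves $1,\dots,m$. It has fewer than $2m$ members and $\ell\le2L$ levels. From now on $W_I$ is the score of the run unless another path is specified. The next lemma says that it is enough to bound scores on the \emph{null} stream.

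\begin{lemma}\label{lem:trunc}
For every $h\ge0$, the advantage for fixed $a$ and $B$ is at most
\[
\Pr_{\rm null}\bigl[W_I>h-1\text{ for some }I\in\cI\bigr]+m\,2^{-D}\bigl(e^h2^{5L}\bigr)^{\ell}.
\]
\end{lemma}

\begin{proof}
Obtain $\widetilde W_I$ by rounding each term of $W_I$ up to a multiple of $1/m$. Then $W_I\le\widetilde W_I\le W_I+1$. Each positive value of $\phi_{I,i}$ lies in $[16^{-wm},16]$, so a partial sum of rounded terms takes at most $7wm^3\le2^{5L}$ values. Define
\[
F(v)=\Pr\bigl[\text{the algorithm says ``null'' and }\widetilde W_I\le h\text{ for all }I\in\cI\ \bigm|\ v\bigr].
\]
Given $v$, the items are independent and uniform subject to their parities, on both streams. So $F$ is the same function for both. On the planted stream the algorithm says ``null'' with probability at least $\E_{\rm planted}F$. On the null stream it does so with probability at most $\E_{\rm null}F$ plus the first term in the lemma. By Lemma~\ref{lem:fk}, it remains to show that $\|F\|_{(\tau)}\le(e^h2^{5L})^\ell$ for each $\tau$.

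Call $I\in\cI$ \emph{crossing} if it contains both $\tau$ and $\tau+1$. There are fewer than $\ell$ crossing intervals, and they form a path from the root. The maximal non-crossing intervals $J_1,\dots,J_{\ell'}$ partition $[m]$, and $\ell'\le\ell$. Each $J_j$ lies on one side of the cut after $\tau$, and each crossing interval is a union of some of them. Let the index $\omega$ consist of:
\begin{itemize}
\item states $\zeta_0,\dots,\zeta_{\ell'}$ at the boundaries of the $J_j$, such that $(\zeta_0,\zeta_{\ell'})$ is closed, the output is ``null'', and $\prod_jK_{J_j}(\zeta_{j-1},\zeta_j)>0$;
\item for each crossing $I$, a value for the part of $\widetilde W_I$ that comes from items $i\le\tau$.
\end{itemize}
The state at the cut and the end state of each crossing interval are among the $\zeta_j$. So, given $\omega$, each score term on one side of the cut can be computed from the items on that side.

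Let $F'_\omega(v_{\le\tau})$ be the conditional probability that the left items pass through the prescribed states, give every non-crossing interval on the left a rounded score at most $h$, and produce the prescribed partial sums. Let $F''_\omega(v_{>\tau})$ be the conditional probability that the right items pass through the prescribed states, give every non-crossing interval on the right a rounded score at most $h$, and complete each prescribed partial sum to at most $h$.

The events belonging to different $\omega$ are disjoint, and the two sides are independent given $v$. Hence $F=\sum_\omega F'_\omega F''_\omega$. Applying Lemma~\ref{lem:score} to each $J_j$ gives
\[
\|F'_\omega\|_\infty\|F''_\omega\|_\infty\le e^{h\ell}\prod_jK_{J_j}(\zeta_{j-1},\zeta_j).
\]
The product is the null probability that the run passes through $\zeta_0,\dots,\zeta_{\ell'}$. Its sum over all choices of these states is at most $1$. There are at most $2^{5L\ell}$ choices for the partial sums.
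\end{proof}

\paragraph{Scores on the null stream.}
We now use the fact that the algorithm does not know $a$ or $B$.

\begin{lemma}\label{lem:small}
Let $H>0$, $\delta=1/(1000m)$ and $\Sigma=5pS+15w\ln(1/\delta)$. Draw the null stream, $a$ and $B$ independently. Except with probability
\[
0.01+\frac{3\ell m}{H}\Bigl(\frac{t\Sigma}{wH}\Bigr)^t,
\]
every $I\in\cI$ satisfies $W_I\le96\,\delta^{-1/q}(\beta H+q)+\ln(1/\delta)$.
\end{lemma}

\begin{proof}
Fix $I$, and let $Z,Z'$ be the states of the run before and after $I$. The event $(Z,Z')=(z,z')$ is the intersection of two events. One is that the items of $I$ drive $z$ to $z'$. The other is that the items outside $I$ extend $z$ backward and $z'$ forward to a closed pair. These events involve disjoint sets of items, which has two consequences.

First, the event has probability at most $K_I(z,z')$. There are $4^{pS}$ pairs, so $K_I(Z,Z')\ge\delta4^{-pS}$ except with probability $\delta$. Second, given $Z$, $Z'$ and the earlier items of $I$, the item $u_i$ has law $\pi_i:=\pi_{I,i}(\cdot\mid z_{i-1},Z')$.

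Let $\kappa_i$ be the relative entropy, in nats, of $\pi_i$ with respect to the uniform distribution. Let $\kappa_i^a\le\ln16<3$ be the same quantity for the law of $u(a)$ under $\pi_i$. With $\eta(x)=x\ln x-x+1$, a density $\rho$ has relative entropy $\E_{\rm unif}\,\eta(\rho)$.

\emph{Step 1: the total information is small.}
Let $\rho_i\le16^w$ be the density of $\pi_i$, and let $\theta=1/(4w)$. On $[0,16^w]$ we have
\[
(1-\theta)x+\theta-x^{1-\theta}\ \ge\ \theta\,\eta(x)/3 .
\]
Indeed, both sides vanish to first order at $x=1$, and their second derivatives satisfy $\theta(1-\theta)x^{-1-\theta}\ge\theta/(3x)$ because $x^\theta\le2$. Therefore
\[
\E_{\pi_i}\rho_i^{-\theta}=\E_{\rm unif}\,\rho_i^{1-\theta}\le e^{-\theta\kappa_i/3}.
\]
Taking successive conditional expectations, $\prod_{i\in I}e^{\theta\kappa_i/3}\rho_i(u_i)^{-\theta}$ has mean at most $1$. Also $\prod_{i\in I}\rho_i(u_i)=1/K_I(Z,Z')$. By Markov's inequality and the bound on $K_I$, except with probability $2\delta$,
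\[
\sum_{i\in I}\kappa_i\le3\ln\frac1{K_I(Z,Z')}+12w\ln\frac1\delta\le\Sigma .
\]

\emph{Step 2: little of it concerns $a$.}
Fix a stream satisfying the last bound, and call $a$ \emph{heavy} if $\sum_{i\in I}\kappa_i^a>H$. Suppose that $a_1,\dots,a_R$ are heavy and linearly independent as vectors in $\mathbb F_2^w$. The map $u\mapsto(u(a_1),\dots,u(a_R))$ sends the uniform distribution to the uniform distribution. Data processing and subadditivity of entropy give $\sum_j\kappa_i^{a_j}\le\kappa_i$, so $R\le\Sigma/H$.

A subspace of dimension $R$ projects injectively onto some $R$ coordinates. It therefore contains at most $R^t$ vectors of weight $t$. Since $\binom wt\ge(w/t)^t$, a random $a$ is heavy with probability at most $(t\Sigma/(wH))^t$. If $|I|\le H/3$, then no $a$ is heavy.

\emph{Step 3: little of that lies in $B$.}
Fix also an $a$ that is not heavy. The weights $\lambda_i=\kappa_i^a/3$ lie in $[0,1]$ and sum to at most $H$. Expanding the power and using that $B$ is spread gives
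\[
\E_B\Bigl(\sum_{i\in I\cap B}\lambda_i\Bigr)^q\le2(\beta H+q)^q .
\]
Here each successive index either repeats an earlier one, contributing a factor of at most $q$ in total, or is new, contributing at most $\beta H$. So $\sum_{i\in I\cap B}\kappa_i^a\le3\delta^{-1/q}(\beta H+q)$ except with probability $2\delta$.

\emph{Step 4: the score is close to the information.}
Comparing second derivatives gives $(x-1)^2\le32\eta(x)$ on $[0,16]$. Hence $\phi_{I,i}(u_i(a)\mid z_{i-1},Z')$ has conditional mean $\E_{\rm unif}\,\phi_{I,i}^2\le e^{32\kappa_i^a}$. As in Step 1, for any fixed $a$ and $B$ we get $W_I\le32\sum_{i\in I\cap B}\kappa_i^a+\ln(1/\delta)$ except with probability $\delta$.

Finally, take a union bound over $\cI$. Steps 1, 3 and 4 cost at most $2m\cdot5\delta=0.01$. Step 2 is needed only for intervals longer than $H/3$, and each level has at most $3m/H$ of them.
\end{proof}

\begin{theorem}\label{thm:mask}
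There is an absolute constant $C_0$ with the following property. Let $1\le q\le L$, $\Lambda=m^{1/q}$ and $D\ge C_0\Lambda L^2$, and put $H=D/(C_0\beta\Lambda L)$. Every algorithm with advantage at least $1/10$ for the masked parity problem satisfies
\[
pS+wL\ \ge\ \frac{wH}{C_0\,tL}\Bigl(\frac Hm\Bigr)^{1/t}.
\]
\end{theorem}

\begin{proof}
We have $\delta^{-1/q}\le1000\Lambda$ and $q\le L\le D/(C_0\Lambda L)=\beta H$. So the score bound in Lemma~\ref{lem:small} is at most $h-1$ for some $h=O(D/(C_0L))$, where the hidden constant does not depend on $C_0$. For this $h$, the last term of Lemma~\ref{lem:trunc} is $2^{-D+O(D/C_0)}$, which is at most $0.01$ when $C_0$ is large. Averaging Lemma~\ref{lem:trunc} over $a$ and $B$ gives
\[
\frac1{10}\le0.02+\frac{6Lm}{H}\Bigl(\frac{t\Sigma}{wH}\Bigr)^t .
\]
Thus $\Sigma\ge\frac{wH}{75tL}(H/m)^{1/t}$. The theorem follows since $\Sigma=O(pS+wL)$.
\end{proof}

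\section{The Independent-Features Assumption}\label{sec:ind}

We treat two kinds of input: i.i.d.\ items from a distribution with independent features, and arbitrary streams that satisfy the following promise. It is the near-independence condition of~\cite{KMVX}, with one coordinate exempted.

\begin{tcolorbox}
A stream satisfies the \emph{independent-features} assumption with tolerance $\alpha$ if, for every $T\subseteq[d]$ and every $v\in\{0,1\}^T$,
\[
\Bigl|f_T(v)-\prod_{j\in T}f_j(v_j)\Bigr|<\alpha .
\]
Nothing is assumed about the class coordinate $d+1$.
\end{tcolorbox}

Let $C$ be a sufficiently large absolute constant, let $d\ge C$, and let $t\ge1$ be an integer. Throughout the section we assume
\begin{equation}\label{eq:par}
k\le\frac d2,\qquad\frac1d\le\gamma\le2^{-32t},\qquad k\le m\le d^t,\qquad
k^*:=\frac{k\,(k/m)^{3/t}}{2^{Ct}\log^3d}\ \ge\ \log d .
\end{equation}
In particular $t\le\log d$ and $k\ge2^{Ct}\log^4d$. Our goal is the bound $pS\ge k^*d/\gamma$.

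\paragraph{Construction details.}
Put $w=\lfloor d/20\rfloor$, $r=2t+2$ and $n=16\lfloor k/(32r)\rfloor$. All features are independent, and they come in four groups.
\begin{itemize}
\item The \emph{selector} consists of $w$ fair bits.
\item The \emph{payload} consists of $4w$ fair bits, read as a vector $u\in G^w$.
\item There are $r$ \emph{blocks} of $n$ bits each. Each of these bits is $1$ with probability $1/n$.
\item The remaining features, at least $k$ in number, are always $0$.
\end{itemize}
An item is \emph{regular} if every block contains exactly one $1$. This has probability $\chi=(1-1/n)^{(n-1)r}\ge e^{-r}$. In that case $y\in[n]^r$ denotes the positions of the ones.

Since $\chi16^{-(r+t+1)}\ge2^{-32t}\ge\gamma$, there is a positive integer $g$ with
\[
\nu:=\chi\,16^{-(r+t+1)}\,2^{-g}\in(0.12\gamma,\,0.24\gamma].
\]
Note that $g\le\log d+4$ and $\beta:=2^{-g}\le2^{32t}\gamma$.

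In the model $P_0$, the class of an irregular item is $0$. The class of a regular item is $1$ with probability $1/16$, independently of its features.

The model $P_{a,b,s}$ is specified by a $t$-set $a\subseteq[w]$, a $g$-set $b\subseteq[w]$ and a table $s:[r]\times[n]\to G$. Write $s(y)=\sum_{j=1}^rs(j,y_j)$. An item is \emph{active} if it is regular and its selector bits in $b$ are all $1$. For an active item we toss a fair coin. On heads, the class is $1$ exactly when $u(a)=s(y)$. On tails, and for inactive items, the class is drawn as in $P_0$.

Let $\cM$ consist of $P_0$ and all the $P_{a,b,s}$. Each member is described by $O(k)$ bits.

A \emph{probe} is a $k$-dimensional cell of the following form. It sets the class to $1$, sets $g$ selector bits to $1$, fixes $t$ entries of $u$, and sets $15n/16$ bits of each block to $0$. Its remaining coordinates are constant features, set to $0$. Probes exist because $1+g+4t+rn\le k$.

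\begin{lemma}\label{lem:probe}
Every probe has probability $\nu$ under $P_0$. Under each $P_{a,b,s}$, some probe has probability $8.5\nu$.
\end{lemma}

\begin{proof}
An item is regular and matches the feature part of a given probe with probability $\chi16^{-r}2^{-g}16^{-t}=16\nu$. This proves the first claim.

For the second, choose in each block $j$ a set of $n/16$ positions on which $s(j,\cdot)$ is constant. Let the probe set the other bits of the block to $0$, and use $b$ for the selector. All regular items matching these conditions are active and have the same value of $s(y)$. Fix the entries of $u$ in $a$ so that their sum is this value. The class of a matching regular item is then $1$ with probability $1/2+1/32$.
\end{proof}

\begin{lemma}\label{lem:dist}
Suppose that an algorithm distinguishes $m$ items from $P_0$ and $m$ items from $P_{a,b,s}$ with advantage at least $1/5$, where $(a,b,s)$ is uniformly random. Then $pS\ge k^*d/\gamma$.
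\end{lemma}

\begin{proof}
Let $\Omega$ be the whole stream except for the payloads. Since $u(a)$ is uniform, an active item has class $1$ with probability $1/16$, whatever its selector, its blocks and its coin. So $\Omega$ has the same law under all models in $\cM$, and it is independent of $(a,b,s)$ and of the coins.

Condition on $\Omega$. Under $P_0$ the payloads form a null stream. Under $P_{a,b,s}$, let $B$ be the set of active items. For $i\in B$ put $\sigma_i=s(y_i)+o_i$, where $o_i=0$ if the class is $1$, and $o_i$ is an independent uniform nonzero element of $G$ otherwise. On heads, $u_i$ is uniform subject to $u_i(a)=\sigma_i$. Otherwise it is uniform. So the payloads form a planted stream, provided that $B$ is spread and $\sigma$ is $2D$-wise uniform. We check that each of these holds for a set of $\Omega$ of probability at least $0.99$, with
\[
q=\Bigl\lfloor\frac{\log w}2\Bigr\rfloor,\qquad
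D=\Bigl\lfloor\frac n8\Bigl(\frac n{250m}\Bigr)^{1/t}\Bigr\rfloor .
\]

\emph{The set $B$.} Let $J$ be a set of at most $q$ items. The number of selector coordinates equal to $1$ in all these items is binomial with mean $2^{-|J|}w\ge\sqrt w$. It exceeds its mean by a factor $1+1/(2g)$ with probability at most $\exp(-\sqrt w/(12g^2))$. There are only $2^{O(\log^3d)}$ sets $J$, so with probability at least $0.99$ this happens for none of them. Then, for each such $J$,
\[
\Pr_b[J\subseteq B]\le\bigl((1+1/(2g))\,2^{-|J|}\bigr)^g\le2\beta^{|J|}.
\]

\emph{The mask.} Suppose that, for every nonempty set of at most $2D$ regular items, some entry of the table $s$ is used by exactly one item in the set. Then every nontrivial character of weight at most $2D$ has mean zero on $\sigma$. So $\sigma$ is $2D$-wise uniform given $a$ and $B$.

Consider $j$ regular items. If no position of a given block is used exactly once, at least $j/2$ of the items repeat the position of an earlier one. This has probability at most $2^j(j/n)^{j/2}$. The blocks are independent, so the supposition fails with probability at most
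\[
\sum_{j=2}^{2D}\Bigl(\frac{em}j\Bigr)^j\Bigl(\frac{4j}n\Bigr)^{rj/2}
=\sum_{j=2}^{2D}\Bigl[\frac{4em}n\Bigl(\frac{4j}n\Bigr)^t\Bigr]^j
\le\sum_{j\ge2}20^{-j}<0.01 .
\]

\emph{The bound.} Some $\Omega$ with both properties leaves advantage at least $1/10$. Build it into the algorithm and apply Theorem~\ref{thm:mask}. From~\eqref{eq:par}, with hidden constants independent of $C$,
\[
L\le2t\log d,\qquad\Lambda=2^{O(t)},\qquad D\ge\frac{k(k/m)^{1/t}}{2^{O(t)}},\qquad
H\ge\frac{k(k/m)^{1/t}}{2^{O(t)}\gamma\log d}.
\]
The hypothesis $D\ge C_0\Lambda L^2$ follows from $k^*\ge\log d$. Moreover $(H/m)^{1/t}=\Omega((k/m)^{2/t}/\log d)$. Therefore
\[
pS+wL\ \ge\ \frac{kd}\gamma\cdot\frac{(k/m)^{3/t}}{2^{O(t)}\log^3d}\ \ge\ (2t+1)\frac{k^*d}\gamma
\]
when $C$ is large. Since $wL\le2tk^*d$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:promise}
Let $\alpha\le1$ and $m\ge Ck\log d/\alpha^2$. With probability at least $0.99$, a stream of $m$ items from any model in $\cM$ satisfies the independent-features assumption with tolerance $\alpha$.
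\end{lemma}

\begin{proof}
Constant features can be ignored. Put $j_0=\lceil\log(4/\alpha)\rceil$. Since $\alpha\ge m^{-1/2}$, we have $j_0=O(t\log d)$, so both $j_0^2$ and $j_0\log d$ are at most $k$. There are $2^{O(k)}$ feature cells that involve at most $j_0$ fair bits.

By Hoeffding's inequality, with probability at least $0.995$ each of these cells has frequency within $\alpha/8$ of its probability, and each fair bit has frequency within $\alpha/(16j_0)$ of $1/2$. The absolute errors of the $rn$ marginals in the blocks have expected sum at most $rn/\sqrt{nm}\le\sqrt{rk/m}$. By Markov's inequality, this sum is at most $\alpha/16$ with probability at least $0.995$.

Thus, for each of these cells, both the frequency and the product of the empirical marginals are within $\alpha/8$ of its probability. Any other feature cell is contained in one with exactly $j_0$ fair bits, whose probability is at most $\alpha/4$. For such a cell both quantities lie in $[0,3\alpha/8]$.
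\end{proof}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:par}. A $p$-pass, $S$-bit algorithm for $k$-dimensional subcube heavy hitters satisfies
\[
pS\ \ge\ \frac{kd}\gamma\cdot\frac{(k/m)^{3/t}}{2^{Ct}\log^3d}
\]
in each of the following cases.
\begin{enumerate}
\item We have $m\ge Ck\log d/\gamma$, and the algorithm succeeds on $m$ i.i.d.\ items from every model in $\cM$.
\item We have $\alpha\le\gamma$ and $m\ge Ck\log d/\alpha^2$, and the algorithm succeeds on every stream of length $m$ that satisfies the independent-features assumption with tolerance $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run the algorithm, and say ``null'' if it answers NO on every probe. There are at most $(2d+2)^k$ probes. By Lemma~\ref{lem:probe} and the Chernoff bound, under $P_0$ they all have frequency below $\gamma/4$ with probability at least $0.99$. Under $P_{a,b,s}$, some probe has probability above $1.02\gamma$, so it has frequency at least $\gamma$ with probability at least $0.99$. In the second case, Lemma~\ref{lem:promise} shows that the promise holds with probability at least $0.99$. In both cases the advantage exceeds $1/5$, and Lemma~\ref{lem:dist} applies.
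\end{proof}

Taking $t=2$ and $m=\lceil Ck\log d/\alpha^2\rceil$ gives a bound within logarithmic factors of sampling. It holds at the tolerance used in~\cite{KMVX}.

\begin{corollary}\label{cor:const}
Fix $\gamma\le2^{-64}$ and $\alpha=\gamma/10$. For $\log^6d\le k\le d/2$ and a suitable $m=\Theta(k\log d)$, both cases of Theorem~\ref{thm:main} require $pS=\Omega(kd/\log^{4.5}d)$.
\end{corollary}

Larger values of $t$ give the bound for long streams and small tolerances.

\begin{corollary}\label{cor:long}
There is an absolute constant $c>0$ such that the following holds for each $\epsilon\in(0,1)$ and all large $d$. Let
\[
d^\epsilon\le k\le d/2,\qquad 1/d\le\gamma\le2^{-4/(c\epsilon^2)},\qquad M=d^{\,c\epsilon^2\log(1/\gamma)} .
\]
Then $pS\ge kd^{1-\epsilon}/\gamma$ is necessary for i.i.d.\ streams from $\cM$ of any length between $Ck\log d/\gamma$ and $M$. It is also necessary under the independent-features assumption with any tolerance $\alpha\ge M^{-1/4}$.
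\end{corollary}

\begin{proof}
Take $c=1/(48C)$ and $t=\lfloor\epsilon\log(1/\gamma)/(4C)\rfloor$. Then $\gamma\le2^{-32t}$, $2^{Ct}\le d^{\epsilon/4}$ and $d^4\le M\le d^{\epsilon t/6}$. For $k\le m\le M$ this gives
\[
k^*\ge kd^{-3\epsilon/4}/\log^3d\ge kd^{-\epsilon}\log d ,
\]
so~\eqref{eq:par} holds and Theorem~\ref{thm:main} applies. For the last claim it suffices to treat $\alpha=M^{-1/4}\le\gamma$, with $m=\lceil Ck\log d/\alpha^2\rceil\le M$.
\end{proof}

\section{Markov Models and Agnostic Learning}\label{sec:other}

\paragraph{Hidden Markov models.}
Here a hidden Markov model generates the coordinates of one item from left to right. Its transitions may depend on the coordinate.

\begin{corollary}\label{cor:hmm}
Every member of $\cM$ is a hidden Markov model with at most $70$ states. Hence the i.i.d.\ bounds of Corollaries~\ref{cor:const} and~\ref{cor:long} hold for such models.
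\end{corollary}

\begin{proof}
Scan the features in order. Keep the running value of $u(a)+s(y)$ in $G$, or a symbol saying that the selector test has failed. For $P_0$, always keep this symbol. Also keep a flag saying whether the current block has shown a $1$, and use one further state for irregular items. This makes $17\cdot2+1=35$ states, and the last state determines the law of the class. Pairing each state with the bit just produced gives a hidden chain with $70$ states.
\end{proof}

\paragraph{Observed Markov chains.}
When the model is only required to fit approximately, hidden states can be imitated by observed ones. We use secret sharing, as in~\cite{ISW}. The promised chain below need not have the stream's own transition frequencies.

\begin{corollary}
Fix $\gamma\le2^{-64}$ and $\alpha=\gamma/10$. Suppose that the items have $d'$ bits, and that all cell frequencies are within $\alpha$ of those of some Markov chain of order $O(\log(1/\alpha))$ on these bits. For a suitable $k=\Theta(d')$, subcube heavy hitters still require $pS=\tilde\Omega(d'^2)$.
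\end{corollary}

\begin{proof}
Use Corollary~\ref{cor:const} with $k=\lfloor d/2\rfloor$, and put $j=\lceil\log(4/\alpha)\rceil$. Before each coordinate, insert the $7$ bits of its hidden state, each written as $j$ random shares whose sum is that bit. The result is a Markov chain of order at most $14j+2$ on $d'=(7j+1)(d+1)$ bits.

Now replace all shares by independent fair bits. A cell that fixes all $j$ shares of some bit has probability at most $2^{1-j}\le\alpha/2$, both before and after the replacement. Every other cell keeps its probability. So a stream from $\cM$, padded with bits from the free random string, satisfies the promise with probability at least $0.99$. This uses Hoeffding's inequality over the $3^{d'}$ cells and $m=\Theta(d\log d)$. The proof of Theorem~\ref{thm:main} now applies.
\end{proof}

\paragraph{Agnostic learning.}
An agnostic learner for conjunctions receives i.i.d.\ examples in $\{0,1\}^d\times\{\pm1\}$, with no assumption on the labels. With probability at least $3/4$, its final state must specify a classifier whose error is at most that of the best conjunction plus a given \emph{excess error}. The classifier may have any form.

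\begin{theorem}\label{thm:agn}
Let $\epsilon,\gamma,d,M$ be as in Corollary~\ref{cor:long}. There is a product distribution on $\{0,1\}^d$ under which every agnostic learner for conjunctions, with excess error $\gamma/2$ and at most $M/2$ examples, satisfies
\[
p(S+\log d)=\Omega(d^{2-\epsilon}/\gamma).
\]
\end{theorem}

\begin{proof}
Take $k=\lfloor d/2\rfloor$, $m=\lfloor M\rfloor$, and the feature distribution of $\cM$. Using the free random string, give each item a label $Y\in\{\pm1\}$ with conditional mean
\[
(\text{class})-\tfrac1{16}\,\mathbf 1[\text{the item is regular}].
\]
Under $P_0$, the label is a fair sign independent of the features, so every classifier has error $1/2$.

Under $P_{a,b,s}$, let $A$ be the feature part of the probe from Lemma~\ref{lem:probe}. It is a conjunction. We have $\E Y=0$ and $\E[Y\mathbf 1_A]=7.5\nu$, so $A$ has error $1/2-7.5\nu<1/2-0.9\gamma$. With probability at least $3/4$, the learner's classifier therefore has error at most $1/2-0.4\gamma$.

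Run the learner on a prefix of the stream. At the end of the last pass, count its errors on $O(1/\gamma^2)$ further items, using $O(\log d)$ extra bits. Say ``null'' if the error rate exceeds $1/2-0.2\gamma$. This test has advantage above $1/5$. Lemma~\ref{lem:dist}, with the parameters of Corollary~\ref{cor:long}, gives the bound.
\end{proof}

The theorem also applies to any class containing the conjunctions, such as halfspaces or decision lists. It is the label noise that makes the problem hard: without noise, the standard algorithm that eliminates literals uses $O(d)$ bits.

\section{The Low-Degree Sketch Algorithm}\label{sec:upper}

We now show that the stream length and the tolerance in Corollary~\ref{cor:long} cannot be improved beyond the constant in the exponent. The algorithm combines low-degree approximation~\cite{LMN} with the inner-product sketch of Alon et al.~\cite{AGMS}.

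\paragraph{Algorithm details.}
Let $1/d\le\gamma\le1/2$ and $\Delta=\lceil2\log(40/\gamma)\rceil$. Write $\mu_j=f_j(1)$, and call feature $j$ \emph{live} if $\min(\mu_j,1-\mu_j)\ge\gamma/(20d)$. For a set $J$ of live features, define
\[
\Phi_J(x)=\prod_{j\in J}\frac{x_j-\mu_j}{\sqrt{\mu_j(1-\mu_j)}} .
\]
These functions are orthonormal under the product distribution $P$ with marginals $\mu_j$. Let $\E_f$ denote the average over the stream. For $z\in\{0,1\}$ and a cell $A$ on live features, define vectors indexed by the sets $J$ with $|J|\le\Delta$:
\[
F^z_J=\E_f\bigl[\mathbf 1[x_{d+1}=z]\,\Phi_J\bigr],\qquad\widehat A_J=\E_P[\mathbf 1_A\Phi_J].
\]

\begin{tcolorbox}
\begin{enumerate}
\item First pass: compute every $\mu_j$.
\item Second pass: choose $O(k\gamma^{-2}\log d)$ independent sign vectors $\xi$, each with $4$-wise independent entries. Accumulate $\langle\xi,F^0\rangle$ and $\langle\xi,F^1\rangle$ for each of them.
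\item On a query that asks for the rare value of a feature that is not live, return the estimate $0$. Otherwise drop the features that are not live, leaving a feature cell $A$.
\item Estimate $\langle F^z,\widehat A\rangle$ by a median of means of $\langle\xi,F^z\rangle\langle\xi,\widehat A\rangle$. Add the estimates for the class values $z$ that the query allows. Answer YES if the result is at least $0.6\gamma$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ such that, under the independent-features assumption with $\alpha\le d^{-C_1\log(2/\gamma)}$, the algorithm uses two passes and $\tO(d+k/\gamma^2)$ bits. With probability at least $0.9$ it estimates the frequency of every cell of dimension at most $k$ to within $\gamma/4$, and so answers all queries correctly.
\end{theorem}

\begin{proof}
At most a $\gamma/20$ fraction of the items contain a rare value of a feature that is not live. So Step 3 introduces an error of at most $\gamma/20$.

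Let $q_j$ be the probability under $P$ that coordinate $j$ has the value required by $A$. Summing over sets $J$ of all sizes gives
\[
\sum_J2^{|J|}\,\E_P[\mathbf 1_A\Phi_J]^2=\prod_j\bigl(q_j^2+2q_j(1-q_j)\bigr)\le1 .
\]
Hence $\|\widehat A\|_2\le1$, and the polynomial $A^{\le\Delta}=\sum_{|J|\le\Delta}\widehat A_J\Phi_J$ satisfies $\E_P(\mathbf 1_A-A^{\le\Delta})^2\le2^{-\Delta}$.

Consider any $R=\sum_{|J|\le\Delta}\theta_J\Phi_J$ with $\|\theta\|_2\le1$. Live features have $\sqrt{\mu_j(1-\mu_j)}\ge1/(7d)$. So $R$ is a linear combination of cell indicators with total absolute coefficient at most $\Gamma=(7d(d+1))^\Delta$. A product of cell indicators is a cell indicator or zero. By the assumption, $\E_f$ and $\E_P$ therefore differ by at most $\alpha(\Gamma+1)^2\le2^{-\Delta}$ on both $R^2$ and $(\mathbf 1_A-R)^2$.

The estimate for $R^2$ gives $\langle F^z,\theta\rangle\le(\E_fR^2)^{1/2}\le\sqrt2$ for all such $\theta$, so $\|F^z\|_2\le\sqrt2$. The other estimate, with $R=A^{\le\Delta}$, gives
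\[
\Bigl|\E_f\bigl[\mathbf 1[x_{d+1}=z]\,\mathbf 1_A\bigr]-\langle F^z,\widehat A\rangle\Bigr|\le\sqrt{2\cdot2^{-\Delta}}\le\gamma/20 .
\]
The product $\langle\xi,F^z\rangle\langle\xi,\widehat A\rangle$ has mean $\langle F^z,\widehat A\rangle$ and variance at most $2\|F^z\|_2^2\|\widehat A\|_2^2\le4$. Take the median of $O(k\log d)$ means of $O(\gamma^{-2})$ products each. With probability at least $0.9$, it is accurate to $\gamma/40$ for all the $2^{O(k\log d)}$ cells at once.

Each seed and each counter takes $O(\Delta\log d+\log m)$ bits, with enough precision to keep the effect of rounding below $\gamma/40$. The total error is at most $\gamma/20+2(\gamma/20+\gamma/20)=\gamma/4$.
\end{proof}

If the items are i.i.d.\ with independent features, then $O(d^3/\alpha^2)$ items bring all $3^d$ feature cells within $\alpha/(d+2)$ of their probabilities, with high probability. The assumption then holds, so $d^{O(\log(2/\gamma))}$ items are enough. The error of a conjunction is a signed sum of three cell frequencies. Hence the same algorithm learns conjunctions agnostically under any product distribution, with $\tO(d/\gamma^2)$ bits and $d^{O(\log(2/\gamma))}$ examples. Its time per item is $d^{O(\log(2/\gamma))}$, so its role is to locate the threshold and not to serve as a practical method.

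\section{Concluding Remarks}

A short description of the data does not by itself make subcube heavy hitters easy. When the features depend on the class, as in Naive Bayes, nearly linear space suffices. When the class depends on the features, sampling is nearly optimal until the stream has $d^{\Theta(\log(1/\gamma))}$ items. Several questions remain.
\begin{itemize}
\item We made no attempt to optimize constants, and our bounds need a small $\gamma$. Do they hold at a threshold such as $\gamma=1/10$, or for hidden Markov models with two states?
\item For space $d^{2-\epsilon}$, what is the exact exponent of the critical stream length?
\item For fixed $\gamma$, our bounds cover a fixed polynomial stream length. Theorem~\ref{thm:upper} shows that this is unavoidable with independent features. Can dependent features force nearly quadratic space on streams of every polynomial length?
\item What is the space complexity for fully observed tree models whose tree is unknown?
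\end{itemize}

\end{document}
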